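# The Hysteresis Trap: One Hyperparameter Makes Root-Finding Bilevel Optimization as Hard as Brouwer's Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Many training pipelines adjust one scalar, such as a penalty weight, until a statistic of the trained model meets a target. Guarantees for this root-finding bilevel problem assume a strongly convex or Polyak–Łojasiewicz (PL) lower level, although the intended losses are multi-modal. We determine the cost of dropping that assumption, asking only that the model be approximately stationary. With the hyperparameter frozen, gradient descent needs $O(\epsilon^{-2})$ queries in every dimension. With one linear feedback equation, the randomized query complexity in dimension $p$ lies between $(c/\epsilon)^{p-7}$ and $(C/\epsilon)^p$. Exhaustive search is therefore essentially optimal, even with exact derivatives of all orders. The problem is PPAD-hard at constant accuracy. For self-consistency equations, improving the guarantee of an untuned hyperparameter by any fixed factor takes exponentially many queries. Finally, if the PL inequality holds up to an additive slack $\kappa$, a Jacobian-free update efficiently reaches accuracy of order $\sqrt\kappa$, and no efficient method can beat that order.

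## 1 Introduction

Bilevel optimization couples an upper-level variable $\alpha$ to a model $\theta\in\mathbb R^p$ trained on a loss $R(\alpha,\cdot)$. In Root-Finding Bilevel Optimization (RF-BO), formalized by Li, Xuan and Carbone (2026), the upper level is an equation:
$$h(\alpha,\theta^*(\alpha))=0,\qquad \theta^*(\alpha)=\arg\min_\theta R(\alpha,\theta).\tag{1}$$
They solve it by two-time-scale stochastic approximation (TTSA), which moves $\theta$ along $-\nabla_\theta R$ and $\alpha$ along $-h$. Their four motivating applications each tune a single scalar. Their analysis assumes strong convexity, or the PL condition with a unique minimizer. For multi-modal losses they offer experimental evidence.

In ordinary training, the theory extends to multi-modal losses once we replace minimizers by stationary points. The corresponding goal for (1) is an **$\epsilon$-root**:
$$\|\nabla_\theta R(\alpha,\theta)\|\le\epsilon,\qquad |h(\alpha,\theta)|\le\epsilon.\tag{2}$$
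These are the approximate rest points of TTSA. Gradient descent handles the first condition, and the second is a single scalar equation. Can the two be met together efficiently?

**The Hysteresis Trap.** They cannot, even for
$$R(\alpha,\theta)=\ell(\theta)+\tfrac12\|\theta\|^2+\alpha\theta_2,\qquad h(\alpha,\theta)=\alpha-\rho\,\theta_1,\tag{3}$$
where $\ell$ is smooth and Lipschitz and $\rho\in(0,1]$ is a feedback gain. Gradient descent terminates because every step uses up part of a bounded loss. When local minima coexist, a cycle in $\alpha$ can restore the loss while leaving $\theta$ in a new place. One scalar is enough to repeat this along a path that winds through the entire parameter space.

**Our Approach.** We build a landscape whose near-stationary points lie along two hidden parallel curves, a valley and a ridge. The feedback pushes forward in the valley and backward on the ridge, so roots occur only at the far end. We then pack the curves almost as densely as volume permits.

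We make three contributions. **First**, we determine the query complexity of (3) at constant gain, up to a constant factor in the base and an additive constant in the exponent, and we prove PPAD-hardness at constant accuracy. **Second**, we prove an exact inapproximability threshold: in the worst case, efficient tuning is no better than not tuning. **Third**, we identify, up to a constant factor, how much violation of the PL condition an efficient algorithm can tolerate.

**Table 1.** Query complexity of finding approximate rest points.

| Problem | $\dim\alpha$ | Lower level | Accuracy | Queries |
|---|---|---|---|---|
| Frozen $\alpha$ | 0 | nonconvex | any | $O(\epsilon^{-2})$ |
| RF-BO with stable upper level (Li et al., 2026) | any | strongly convex or PL | any | $\mathrm{poly}(1/\epsilon)$ |
| Min-max, concave in $\alpha$ (Lin et al., 2020) | any | nonconvex | any | $\mathrm{poly}(1/\epsilon)$ |
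| General min-max (Bernasconi et al., 2026) | $p$ | nonconvex | $1/\mathrm{poly}(p)$ | $\ge 2^{p^{\Omega(1)}}$ |
| **Theorem 5.3** | **1** | nonconvex | any $\epsilon\le c$ | $(c/\epsilon)^{p-7}$ to $(C/\epsilon)^p$ |
| **Theorem 5.6** | **1** | PL with slack $\kappa$ | $\epsilon\ge2\sqrt{L\kappa}$ | $O(\epsilon^{-2})$ |

## 2 Related Work

TTSA goes back to Borkar (1997). The finite-time analyses of Doan (2022), Chandak (2025) and Sarkar and Aggarwal (2026) give the fast variable a unique attracting equilibrium, which rules out hysteresis.

Min-max optimization is the special case $h=-\nabla_\alpha R$. Finding its stationary points is PPAD-hard under joint constraints (Daskalakis et al., 2021) and under product constraints (Bernasconi and Castiglioni, 2026). The closest query bound that we know is due to Bernasconi et al. (2026). It uses a high-dimensional upper level and inverse-polynomial accuracy. Hardness with one scalar per player (Kalavasis et al., 2026; arXiv:2612.45146) requires accuracy exponentially small relative to the smoothness. Our instances have a scalar upper level and are hard at constant accuracy. They are not min-max problems.

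Lower bounds for Brouwer fixed points begin with Hirsch, Papadimitriou and Vavasis (1989). Randomized bounds are due to Chen and Teng (2007) and Babichenko (2016), and a Euclidean bound to Rubinstein (2016). These results concern unrestricted vector fields. Eliminating $\alpha$ from (3) leaves a gradient field plus one fixed matrix entry, and we show that this class already has the exponent of the general problem, up to an additive constant. By contrast, rank-one perturbations of zero-sum bimatrix games remain tractable (Adsul et al., 2011).

Several of our tools are borrowed. Hidden paths come from Hirsch et al. (1989), and hidden valleys appear in Vavasis (1993) and Hollender and Zampetakis (2023). Our use of error-correcting codes and of a special coordinate follows Rubinstein (2016). Butterfly networks for End-of-Line come from Göös and Rubinstein (2018), the swapping argument follows Aaronson (2006), and random thick embeddings go back to Kolmogorov and Barzdin (1967). The new ingredient is a landscape in which one scalar drives an arbitrarily long path without creating any other root.

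## 3 Multi-Modal RF-BO: Formulation and Dynamics

### 3.1 Problem Formulation

A query at $(\alpha,\theta)$ returns $R$, $h$ and all their derivatives at that point, without noise. The **query complexity** of a class is the least $T$ for which some randomized algorithm, using at most $T$ queries, outputs an $\epsilon$-root of each member with probability at least $2/3$. Lower bounds in this model cover TTSA, squared-residual minimization, implicit differentiation and Newton methods.

Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.2 A Jacobian-Free Update Rule

Our positive result uses the clipped update of Li et al. (2026), with the clipping level so low that only the sign of $h$ matters. Started at an endpoint, it acts as a continuation method.

> **Algorithm 1: Sign-TTSA.** Parameters: $L,\gamma,\epsilon,T_0$.
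>
> 1. Set $\alpha_0=-1$. Obtain $\theta_0$ by $T_0$ gradient steps of size $1/L$ on $R(-1,\cdot)$.
> 2. For $t=0,1,\dots$, return $(\alpha_t,\theta_t)$ if $|h(\alpha_t,\theta_t)|\le\epsilon$. Otherwise set
> $$\theta_{t+1}=\theta_t-\tfrac1L\nabla_\theta R(\alpha_t,\theta_t),\qquad \alpha_{t+1}=\Pi_{[-1,1]}\big[\alpha_t-\gamma\operatorname{sign}h(\alpha_t,\theta_t)\big].$$

### 3.3 Analysis: How Feedback Defeats Descent

For $\omega\in(0,1)$, define
$$\phi_1(s)=\frac\omega4\sin 2s,\qquad \phi_2(s)=\sin s,\qquad \phi_3(s)=-\frac{\cos s}{\sqrt{\cos^2s+\omega^2/16}}.$$

**Lemma 3.1 (Ratchet).** *If $|\alpha-\phi_3(s)|\le1-\omega$, then $\phi_1'(s)+\alpha\phi_2'(s)\le-\omega/4$.*

Consider the loss $\phi_1+\alpha\phi_2$ on a line, with residual $\alpha-\phi_3$. For each $\alpha$ the loss is periodic and has many stationary points. Yet wherever the residual is small, the loss slopes down to the right. Appendix A winds this line through a ball.

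## 4 Consequences for Applications of RF-BO

**Penalty tuning.** In gradient-penalty tuning for GANs, the loss is affine in the weight $\alpha$, and the residual monitors a statistic different from the penalty. Our lower bound applies to problems of this form. To remove $\alpha$ from the residual in (3), add a coordinate $\theta_0$, add $\frac12\theta_0^2-\alpha\theta_0$ to $R$, and put $h=\theta_0-\rho\theta_1$. An $\epsilon$-root of this problem gives a $2\epsilon$-root of (3).

**Entropy and KL constraints.** If the residual monitors exactly the penalized quantity, the problem is a min-max problem that is linear in $\alpha$. On a bounded interval of multipliers it has polynomial complexity (Lin et al., 2020). The choice of monitored statistic can thus separate polynomial from exponential worst-case cost.

## 5 Theoretical Analysis

We establish the complexity of (3) (Theorems 5.3 and 5.4), the limit on improving the residual (Theorem 5.5), and the tolerance to violations of PL (Theorem 5.6). All proofs are in Appendix B.

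### 5.1 Assumptions

**Assumption 5.1 (Linear Feedback).** The class $\mathcal M(p,B,\rho)$ consists of the problems (3) with $\ell\in C^\infty(\mathbb R^p)$, $\|\nabla\ell\|\le B$ and $\|\nabla^2\ell\|\le L_0$. Here $L_0$ is a sufficiently large absolute constant.

**Assumption 5.2 (PL with Slack).** The following hold on $[-1,1]\times\mathbb R^p$.

1. *Regularity:* $\nabla_\theta R$ and $h$ are $L$-Lipschitz, and $R(\alpha,\cdot)$ attains its minimum $R^*(\alpha)$.
2. *Geometry:* $\frac12\|\nabla_\theta R\|^2\ge\mu\,(R-R^*(\alpha)-\kappa)$, where $0<\mu\le L$ and $\kappa\ge0$.
3. *Bracketing:* whenever $\|\nabla_\theta R(\alpha,\theta)\|\le\epsilon$, we have $\|\theta\|\le D$. At such points $h\le\epsilon$ if $\alpha=-1$, and $h\ge-\epsilon$ if $\alpha=1$.

Assumption 5.2 permits local minima whose loss exceeds the optimum by up to $\kappa$. It requires neither uniqueness of the minimizer nor stability of the upper level.

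### 5.2 The Cost of One Feedback Equation

**Theorem 5.3 (Exhaustive Search Is Essentially Optimal).** *Let $p\ge8$, $0<\epsilon\le B$ and $\rho\in(0,1]$. Let $Q$ be the query complexity of $\mathcal M(p,B,\rho)$.*

1. *Every member has an exact root, and $Q\le(CB/\epsilon)^p$.*
2. *If $\epsilon\ge2\rho B$, then $Q\le CB^2/\epsilon^2$.*
3. *If $\epsilon\le c\rho B$, then $Q\ge(c\rho B/\epsilon)^{p-7}$.*

*Implication:* For $\rho=1$, parts 1 and 3 nearly match, simultaneously in $p$ and $\epsilon$. Part 2 is achieved by ignoring the feedback. Hence, however weak the feedback is, the cost becomes exponential a constant factor beyond the accuracy at which it can be ignored.

**Theorem 5.4 (PPAD-Hardness).** *There is an absolute constant $\epsilon_0>0$ such that finding an $\epsilon_0$-root in $\mathcal M(p,1,1)$ is PPAD-hard. The input is a program that evaluates $\ell$ and $\nabla\ell$ to any requested number of bits in polynomial time.*

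### 5.3 Tuning versus Not Tuning

Consider a self-consistency equation
$$R=f(\theta)+\alpha\varphi(\theta),\qquad h=\alpha-g(\theta),\qquad |g|\le1.\tag{4}$$
Fixing $\alpha=0$ and running gradient descent gives a near-stationary model with $|h|\le1$. This constant cannot be improved efficiently.

**Theorem 5.5 (Exact Threshold).** *Let $p\ge6$ and $\omega\in(0,1)$. Consider the smooth problems (4) in which $\nabla f(\theta)-\theta$, $\nabla\varphi$, $\nabla^2f$, $\nabla^2\varphi$ and $\omega\nabla g$ have norm at most $C$. Each has an exact root. Finding, with probability $2/3$, a point with*
$$\|\nabla_\theta R\|\le c\,\omega\qquad\text{and}\qquad |h|\le1-\omega$$
*requires at least $2^p$ queries in the worst case.*

### 5.4 Convergence beyond the PL Condition

**Theorem 5.6 (Tolerance to Spurious Minima).**

1. *Suppose Assumption 5.2 holds and $\epsilon>0$ satisfies $2\sqrt{L\kappa}\le\epsilon\le LD$. Let $\Delta$ bound the initial suboptimality at $\alpha=-1$. Set*
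$$\gamma=\frac{\mu\epsilon^2}{8L^3D},\qquad T_0=\Big\lceil\frac L\mu\log\Big(1+\frac{4L\Delta}{\epsilon^2}\Big)\Big\rceil.$$
*Then Algorithm 1 returns an $\epsilon$-root after at most $T_0+\lceil2/\gamma\rceil$ gradient steps.*
2. *Let $p\ge8$, $\kappa\in(0,1]$ and $\epsilon\le c\sqrt\kappa$. The problems satisfying Assumption 5.2 with $L=L_0+1$, $\mu=1/4$, $D=3$ and $\Delta\le2$ have query complexity at least $(c\sqrt\kappa/\epsilon)^{p-7}$.*

*Remark:* In the accuracy it reaches at polynomial cost, the Jacobian-free update is optimal up to a constant factor, even among methods that use derivatives of all orders.

## 6 Conclusion and Future Work

One scalar feedback equation turns the search for a stationary point into a problem essentially as hard as finding an arbitrary Brouwer fixed point. The obstruction involves neither noise nor Jacobian estimation. Guarantees for multi-modal RF-BO therefore need further structure, such as shallow spurious minima or a residual that matches the penalty.

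Our results are worst-case statements, and we have not optimized the constants. Open questions include the exact additive constant in the exponent and the sharp dependence on a small gain $\rho$.

## Appendix A. Detailed Construction and Theoretical Setup

### A.1 Fixed Profiles

Let $\sigma$ be the standard smooth step, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$, with $\sigma'>0$ in between. Let $\psi(y)=e^{-y/(1-y)}$ on $[0,1)$ and $\psi=0$ on $[1,\infty)$. Define
$$\begin{aligned}
V(y)&=\tfrac12y^2\sigma(y-1),\\
U(z)&=-z+V(-z)+V(z-5)+(z-5)\sigma(z-6),\\
\nu(z)&=2\sigma(z-1)\sigma(4-z)\,[z+(3-z)\sigma(z-3)],\\
\lambda(z)&=(2+\max|\nu'|)\,\sigma(z-2)\,[z+(7-z)\sigma(z-7)].
\end{aligned}$$
These functions have the following properties.

- $U'\le-1$ on $(-\infty,0]$, $U'=-1$ on $[0,5]$, $U'\ge-1$ on $[5,6]$, and $U'\ge1$ on $[6,\infty)$.
- $\nu\ge0$ is supported in $[0,5]$ and positive on $[1,3]$. Also $\nu'=2$ on $[1,2]$ and $\nu'\le0$ on $[3,5]$.
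- $\lambda$ is bounded and nondecreasing, vanishes for $z\le1$, and is positive for $z\ge2$. On $[2,6]$, $\lambda'=2+\max|\nu'|$.

### A.2 Path Systems and Layouts

A **path system** is a finite directed graph with all in-degrees and out-degrees at most one. It has a designated start $o$, with an outgoing edge and no incoming edge. An **end** is any other vertex of total degree one.

Let $K\ge10$ be an integer. A **layout of scale $K$** assigns a point $x_a$ to each vertex and a smooth curve $y_e(t)$, $t\in[0,2\pi]$, to each edge, all in the ball of radius $K$ about $0$ in $\mathbb R^m$. We require:

- For $e=(a,b)$, $y_e=x_a$ on $[0,1]$ and $y_e=x_b$ on $[5,2\pi]$.
- $\|y_e'\|+\|y_e''\|\le2K(\max|\sigma'|+\max|\sigma''|)$.
- $\|x_a-x_b\|\ge4$ for $a\ne b$, and $\|y_e(t)-y_{e'}(t)\|\ge4$ for $e\ne e'$ and every $t$.

### A.3 The Landscape

Write $\xi=(z,w)$ with $z\in\mathbb R$ and $w=(u,x)\in\mathbb R^2\times\mathbb R^m$. Put $r=\|u\|$ and $s=K\arg u$, taken modulo $2\pi K$. Each edge will occupy one revolution around the circle $r=K$.

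For a vertex $a$, let $\sigma_a(s)$ be $1$ if $a$ has both an incoming and an outgoing edge. Let it be $\sigma(s)$ if $a$ has only an outgoing edge, $\sigma(-s)$ if it has only an incoming edge, and $0$ if it is isolated. Define
$$\beta(w)=\begin{cases}\sum_a\sigma_a(s)\,\psi\big((r-K)^2+\|x-x_a\|^2\big),&|s|\le2,\\[2pt] \sum_e\psi\big((r-K)^2+\|x-y_e(s/K)\|^2\big),&1\le s\le2\pi K-1.\end{cases}$$
The formulas agree where both apply, and the terms in each sum have disjoint supports. So $\beta$ is smooth and takes values in $[0,1]$. We call $\{\beta>0\}$ the **tube** and write $N$ for the argument of $\psi$ in the active term. The **end cell** of an end $a$ is
$$\{|s|\le1,\ (r-K)^2+\|x-x_a\|^2\le1\}.$$

With $s\in(-\pi K,\pi K]$, put $N_0=(r-K)^2+s^2+\|x-x_o\|^2$ and $\beta_0=\psi(N_0/4)$. We call $\{N_0\le4\}$ the **pit**. Let $d(w)$ be the Euclidean distance from $w$ to its center $((K,0),x_o)$.

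For a smooth $2\pi$-periodic $\phi$, define
$$\hat\phi(\xi)=\sigma(r-K+1)\,\sigma(K+1-r)\,\big[\chi(z)\phi(-s)+\chi(z-3)\phi(s)\big],\qquad \chi(z)=\sigma(z-2)\sigma(3-z).$$
This is well defined because $K$ is an integer, and $|\hat\phi|\le\max|\phi|$. In the tube it equals $\phi(-s)$ for $z\in[2,3]$, where the ridge lies, and $\phi(s)$ for $z\in[5,6]$, where the valley lies.

For $\omega,\delta\in(0,1)$ and an absolute constant $c_1$ fixed below, set
$$\begin{aligned}
f_0&=U(z)+\nu(z)(1-\beta_0)+\lambda(z)(1-\beta),\\
f&=f_0+c_1\omega\delta\sqrt{1+d^2}+V(d-5K)+\delta\hat\phi_1,\qquad \varphi=\delta\hat\phi_2,\qquad g=\hat\phi_3.
\end{aligned}\tag{5}$$

On $|r-K|\le2$, the first two derivatives of $r$, $s$ and $y_e(s/K)$ are bounded by absolute constants. The same then holds globally for $\beta$, $\beta_0$, $\hat\phi_1$ and $\hat\phi_2$. Since $U'(z)-z$ is bounded and $|V'(d-5K)-d|\le CK$, we obtain
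$$\|\nabla f(\xi)-\xi\|\le CK,\qquad \|\nabla^2f\|,\ \|\nabla\varphi\|,\ \|\nabla^2\varphi\|,\ \omega\|\nabla g\|,\ \omega^2\|\nabla^2g\|\le C.\tag{6}$$
The constants do not depend on $m$, $K$ or the graph.

### A.4 Three Key Properties

**Lemma A.1 (Descent Directions).** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Suppose $z\ge1$ and $w$ lies in no end cell. Then there is a vector $v$ with $\|v\|\le C_0$, parallel to the $z$-axis unless $w$ is in the tube or the pit, such that one of the following holds:*

- *(i) $\partial_vf_0\le-c_0$.*
- *(ii) $\partial_vf_0\le0$, and there is $s'$ such that $\hat\phi(\xi)=\phi(s')$ and $\partial_v\hat\phi(\xi)=\phi'(s')$ for every smooth $2\pi$-periodic $\phi$.*

**Proposition A.2 (Roots Occur Only at Ends).** *There are absolute constants $c_1,c_2,\delta_0\in(0,1)$ such that the following holds for $\delta\le\delta_0$. If*
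$$|\alpha-g(\xi)|\le1-\omega\qquad\text{and}\qquad\|\nabla f(\xi)+\alpha\nabla\varphi(\xi)\|\le c_2\omega\delta,$$
*then $w$ lies in an end cell.*

**Proposition A.3 (Ends Are Hard to Find).** *Let $m\ge3$, and let the integer $K$ exceed a suitable absolute constant. There is a family of path systems with layouts of scale $K$ in $\mathbb R^m$, sharing the point $x_o$, with the following property. An algorithm that queries $\beta$ and its derivatives, and on each member outputs a point of an end cell with probability at least $2/3$, needs at least $(cK)^{m-2}$ queries.*

Within this family, $\beta$ is the only part of (5) that varies.

## Appendix B. Complete Proofs

### B.1 Proof of Lemma 3.1

Let $q=\sqrt{\cos^2s+\omega^2/16}$. Then $q\ge|\cos s|\ge\cos^2s$ and $q\ge\omega/4$. By hypothesis,
$$\alpha\cos s\le-\frac{\cos^2s}{q}+(1-\omega)q=\frac{\omega^2}{16q}-\omega q\le\frac\omega4-\omega\cos^2s.$$
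Adding $\phi_1'(s)=\omega\cos^2s-\omega/2$ gives the claim. ∎

### B.2 Proof of Lemma A.1

**Goal:** Find steep descent everywhere except along the ridge and the valley.

**Step 1: Two vector fields.** We work in the coordinates $(r,s,x)$, outside the end cells. In the pit, let
$$X=(r-K)\partial_r+s\partial_s+(x-x_o)\cdot\partial_x.$$
There $\beta=\psi(N)\sigma(s)$ with $N=N_0-s^2$, so
$$X\beta=2N\psi'(N)\sigma(s)+\psi(N)s\sigma'(s)\le0,\qquad X\beta_0=\tfrac12N_0\psi'(N_0/4)\le0.$$
In the rest of the tube, let $X=(r-K)\partial_r+(x-y)\cdot\partial_x$, where $y$ is the center of the active term. There $\beta_0$ vanishes locally and $X\beta=2N\psi'(N)\le0$.

In both cases $X\beta<0$ whenever $0<\beta<1$. These expressions are fixed functions of $(N,s)$ or of $N$. Compactness therefore gives bounds independent of $m$, $K$ and the graph.

In the tube, also let $Y=\partial_s+K^{-1}y_e'(s/K)\cdot\partial_x$, with $Y=\partial_s$ for $|s|\le2$. Then $YN=0$ and $Ys=1$. Thus $Y\beta=0$ except in the start cap $\{-1<s<0,\ N<1\}$ around $x_o$, where $Y\beta\ge0$. Both $X$ and $Y$ have norm at most an absolute constant.

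**Step 2: Thresholds.** Fix $\tau\in(0,\psi(1/2))$ with $\tau(\max|\nu'|+\max\lambda')\le\frac12$. The start cap has $N_0\le2$, so $\beta_0>\tau$ on it. Fix an absolute constant $n_0\in(0,1)$ such that $N_0\le n_0$ implies $\beta,\beta_0\ge1-\tau$. We use
$$\partial_zf_0=U'+\nu'(1-\beta_0)+\lambda'(1-\beta),\qquad Xf_0=-\nu X\beta_0-\lambda X\beta.$$

**Step 3: Cases.** The following cases cover all $z\ge1$.

1. *$z\in[1,3]$ and $\beta_0\ge\tau$.* If $N_0\le n_0$, then $\partial_zf_0\le-\frac12$. Otherwise $X\beta_0\le-c$ and $\nu\ge c$, so $Xf_0\ge c$.
2. *$z\in[1,2]$ and $\beta_0<\tau$.* Here $\partial_zf_0\ge-1+2(1-\tau)\ge\frac12$.
3. *$z\in[2,6]$ and $\beta\le\tau$.* Here $\partial_zf_0\ge-1-\max|\nu'|+\lambda'-\frac12=\frac12$.
4. *$z\in[3,5]$ and $\beta>\tau$.* If $\beta\ge1-\tau$, then $\partial_zf_0\le-\frac12$, because $\nu'\le0$. Otherwise $X\beta\le-c$ and $\lambda\ge\lambda(2)$, so $Xf_0\ge c$.
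5. *$z\ge6$.* Here $\partial_zf_0\ge1$.
6. *$z\in[2,3]$, $\beta>\tau$ and $\beta_0<\tau$.* The point is outside the start cap, so $Y\beta=0$. If it is in the pit, then $s\ge0$, so $Y\beta_0\le0$ in either case. Take $v=-Y$ and $s'=-s$. Then $\partial_vf_0=\nu Y\beta_0\le0$.
7. *$z\in[5,6]$ and $\beta>\tau$.* Here $\nu=0$. Take $v=Y$ and $s'=s$. Then $\partial_vf_0=-\lambda Y\beta\le0$.

Cases 1–5 give (i), with $v=\pm\partial_z$ or $v=-X$. Cases 6 and 7 give (ii). ∎

### B.3 Proof of Proposition A.2

**Goal:** Show that $F=f+\alpha\varphi$ satisfies $\|\nabla F\|\ge c\omega\delta$ outside the end cells whenever $|\alpha-g|\le1-\omega$.

The hypothesis implies $|\alpha|\le2$. Set $c_1=1/(8C_0)$.

**Step 1: The region $z\ge1$.** Take $v$ from Lemma A.1. The tube and the pit lie in $\{d<5K\}$, so $\partial_vV(d-5K)=0$. The square-root term contributes at most $\omega\delta/8$ to $\partial_vF$.

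In case (i), $\partial_vF\le-c_0+C\delta\le-c_0/2$ once $\delta_0$ is small. In case (ii), Lemma 3.1 at $s'$ gives
$$\partial_vF\le\frac{\omega\delta}8+\delta\big(\phi_1'(s')+\alpha\phi_2'(s')\big)\le-\frac{\omega\delta}8.$$

**Step 2: The region $z<1$.** Here
$$F=U+\nu(1-\beta_0)+c_1\omega\delta\sqrt{1+d^2}+V(d-5K).$$
With $t=s/K$, we have $d^2=(r-K)^2+2rK(1-\cos t)+\|x-x_o\|^2$.

If $N_0\le n_0$, then $\partial_zF\le-\frac12$.

If $n_0<N_0\le4$, then $|t|\le\frac15$ and $r\ge\frac45K$. Hence
$$X(d^2)=2(r-K)^2+2\|x-x_o\|^2+2rKt\sin t+2(r-K)K(1-\cos t)\ge N_0,$$
because the third term is at least $\frac32s^2$ and the fourth is at least $-\frac15s^2$. Since $-\nu X\beta_0\ge0$ and $d\le3$, we get $XF\ge c\omega\delta$.

Outside the pit, $\nabla\beta_0=0$. Also $d\ge1$, since $d<1$ would give $r\ge0.9K$, $|t|\le0.11$ and therefore $N_0\le2d^2<2$. As $V'\ge0$, it follows that $\|\nabla_wF\|\ge c_1\omega\delta/2$.

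Choosing $c_2$ small enough completes the proof. ∎

### B.4 Proof of Proposition A.3

**Goal:** Hide one end among about $2^n$ vertices of a sparse graph, then lay that graph out at nearly full density.

**Step 1: The host graph.** Let $n\ge5$ and $M=2^n$. A *node* is a pair $(l,y)$ with $l\in\{0,\dots,n-1\}$ and $y\in\{0,1\}^n$. Each node contains $4n$ vertices, called lanes. Join every lane of $(l,y)$ to every lane of $(l+1\bmod n,y')$ whenever $y$ and $y'$ agree outside bit $l+1$. This host graph has in-degree and out-degree $8n$, has $32n^3M$ edges, and has no loops or 2-cycles.

For $i,k\in\{0,1\}^n$, the *route* $[i,k]$ visits the nodes $(l,k_1\cdots k_l\,i_{l+1}\cdots i_n)$ for $l=0,\dots,n-1$, and then $(0,k)$. Given a permutation $\pi$ of $\{0,1\}^n$, let $j=\pi^{-1}(0)$ and take the routes $[i,\pi(i)]$ for $i\ne j$.

Call $\pi$ *good* if $j\ne0$ and no node lies on more than $4n$ routes. A node of level $0$ lies on at most two routes. A node of level $l\ge1$ lies on $[i,\pi(i)]$ exactly when $i\in I$ and $\pi(i)\in J$, for fixed sets with $|I||J|=M$. For uniform $\pi$, this happens for at least $4n$ values of $i$ with probability at most
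$$\binom{|I|}{4n}\Big(\frac{|J|}M\Big)^{4n}\le\frac1{(4n)!}.$$
So $\pi$ fails to be good with probability at most $1/M+nM/(4n)!\le1/20$.

For good $\pi$, let all routes use lane 1 at level 0. At other nodes, assign lanes in increasing order of $i$. This gives a path system whose start is lane 1 of $(0,0)$ and whose only end is lane 1 of $(0,j)$.

**Step 2: A lower bound for node queries.** A node query returns the list of routes through that node. Fix a deterministic algorithm that makes at most $q$ such queries.

Draw $\pi$ uniformly, then draw $j'\ne j$ uniformly. Put $k=\pi(j')$, and let $\pi'$ be $\pi$ with its values at $j$ and $j'$ exchanged. The map $(\pi,j')\mapsto(\pi',j)$ is a measure-preserving involution. It replaces the route $[j',k]$ by $[j,k]$ and changes no other route.

Let $\mathcal E$ be the event that the run on $\pi$ queries a node of either route. The runs on $\pi$ and $\pi'$ coincide until the first such query. So the involution preserves $\mathcal E$ and the first such node, while exchanging the two routes. Therefore
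$$\Pr[\mathcal E]\le2\Pr\big[\text{the run on }\pi\text{ queries a node of }[j',k]\big]\le2\Big(\frac1{20}+\frac{4nq}{M-1}\Big).$$
For the last inequality, condition on a good $\pi$. The run meets at most $4nq$ of the $M-1$ routes, and $[j',k]$ is uniform among all of them.

Querying $(0,j)$ implies $\mathcal E$. An algorithm that queries $(0,j)$ with probability at least $\frac12$ therefore needs
$$q\ge\frac{M-1}{20n}.\tag{7}$$

**Step 3: A common layout.** Choose the points $x_a$ for all host vertices independently and uniformly in the ball of radius $K$. For a host edge $e=(a,b)$, put
$$y_e(t)=x_a+\sigma(t-2)(x_b-x_a).$$
Two host edges $(a,b)$ and $(a',b')$ with $a\ne a'$ and $b\ne b'$ *collide* if, for some $\varsigma\in[0,1]$,
$$\|(1-\varsigma)(x_a-x_{a'})+\varsigma(x_b-x_{b'})\|<4.$$
The left side is $4K$-Lipschitz in $\varsigma$. A collision thus makes it less than $5$ at one of $4K+1$ equally spaced values of $\varsigma$.

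At each such value, one of the independent points has a coefficient of modulus at least $\frac12$. This uses the absence of loops and 2-cycles. Conditioning on the other points and comparing volumes bounds the collision probability by
$$5K(10/K)^m=50(10/K)^{m-1}.$$

Each collision event shares a vertex with at most $4\cdot16n\cdot32n^3M=2048n^4M$ others. The Lovász local lemma states that events of probability at most $P$, each mutually independent of all but $\Lambda$ others, can be avoided simultaneously if $\mathrm eP(\Lambda+1)\le1$. It applies here when
$$10^6n^42^n\le(K/10)^{m-1}.\tag{8}$$

Take the largest $n$ satisfying (8), which is at least $5$ for large $K$, and fix positions without collisions. Any two distinct host vertices have outgoing edges with distinct heads, so their positions are at least $4$ apart. Distinct edges of a path system have distinct tails and distinct heads. Hence these positions and curves give a layout for every good $\pi$.

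**Step 4: Simulation.** Consider a query to $\beta$ and its derivatives at $w$. If $|s|<2$, at most one host vertex lies within distance $1$ of $x$, and the answer depends only on its edges.

Otherwise, the answer depends only on which host edges with $\|x-y_e(s/K)\|\le1$ are present. If $(a,b)$ is one such host edge, every other has tail $a$ or head $b$, since there are no collisions. So it suffices to know the edges of the path system at $a$ and $b$.

The edges at a vertex are determined by three node queries: its own node and the two adjacent nodes along its path. A point of the end cell identifies the node $(0,j)$. Thus an algorithm with $T$ queries to $\beta$ yields one with $6T+1$ node queries that queries $(0,j)$ with probability at least $\frac23\cdot\frac{19}{20}>\frac12$. The simulation stops if it discovers that $\pi$ is not good. Fixing the best random seed, (7) gives $6T+1\ge(M-1)/(20n)$.

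Finally, $n+1\le m\log_2K$, so maximality in (8) gives
$$\frac Mn\ge\frac{(K/10)^{m-1}}{2\cdot10^6(m\log_2K)^5}.$$
Since $K/(\log_2K)^5\ge c$ and $m^5\le C^{m-2}$ for $m\ge3$, we conclude that $T\ge(cK)^{m-2}$ for large $K$. ∎

### B.5 Proof of Theorem 5.3

**Goal:** Prove the upper bounds, then convert (5) into the linear form (3).

**Step 1: Upper bounds.** Let $A=I+\rho e_2e_1^\top$, so that $\|A^{-1}\|\le2$. Setting $\alpha=\rho\theta_1$ and $y=A\theta$ turns the root condition into
$$y+\nabla\ell(A^{-1}y)=0.$$
Brouwer's theorem gives a solution with $\|y\|\le B$. The left side is $(1+2L_0)$-Lipschitz, so a net of $(CB/\epsilon)^p$ points contains an $\epsilon$-root. This proves part 1.

For part 2, fix $\alpha=0$. The suboptimality of $\theta=0$ is at most $B^2/2$, so gradient descent reaches $\|\nabla_\theta R\|\le\epsilon/2$ within $CB^2/\epsilon^2$ queries. At that point $|h|\le\rho(B+\epsilon/2)\le\epsilon$.

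**Step 2: Making the feedback linear.** Take $m=p-5$, $\omega=\frac12$ and $\delta=\rho\delta_0$ in (5). Write $\theta=(\zeta,\xi)$ with $\zeta=(\theta_1,\theta_2)$. Put $\Phi=(g,\delta_0\hat\phi_2)$, so that $\|\Phi\|\le2$.

Fix a smooth, compactly supported $\vartheta:\mathbb R^2\to[0,1]$ with $\vartheta=1$ on $\|\zeta\|\le10$ and $\|\nabla\vartheta\|\le\frac1{20}$. Define $\ell$ by
$$\ell(\theta)+\tfrac12\|\theta\|^2=f(\xi)+\tfrac12\|\zeta-\vartheta(\zeta)\Phi(\xi)\|^2.$$
The last term differs from $\frac12\|\zeta\|^2$ by a function whose first two derivatives are bounded by absolute constants. By (6), $\|\nabla\ell\|\le C_1K$ and $\|\nabla^2\ell\|\le L_0$ for absolute constants $C_1$ and $L_0$.

Let $(\alpha,\theta)$ be an $\epsilon'$-root of (3), with $\epsilon'\le\frac14$. The vector $\nabla_\zeta R$ differs from $\zeta+\rho\zeta_1e_2$ by at most $2+\frac1{10}(\|\zeta\|+2)+\epsilon'$. The latter vector has norm at least $\|\zeta\|/2$. Hence $\|\zeta\|<7$, and $\vartheta=1$ nearby.

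The $\zeta$-components of the gradient now give
$$|\zeta_1-g|\le\epsilon',\qquad|\zeta_2-\delta_0\hat\phi_2+\alpha|\le\epsilon'.$$
The $\xi$-component is $\nabla f-(\zeta_1-g)\nabla g-(\zeta_2-\delta_0\hat\phi_2)\,\delta_0\nabla\hat\phi_2$. With $\alpha'=\alpha/\rho$, it follows that
$$|\alpha'-g|\le2\epsilon'/\rho,\qquad\|\nabla f+\alpha'\nabla\varphi\|\le C\epsilon'.$$
Take $\epsilon'=c_3\rho$ with $c_3$ a small absolute constant. Proposition A.2 then places $w$ in an end cell.

**Step 3: Rescaling.** Let $k=\epsilon/\epsilon'$ and replace $\ell$ by $k^2\ell(\cdot/k)$. The Hessian bound is unchanged, and the gradient bound becomes $kC_1K$. A pair $(\alpha,\theta)$ is an $\epsilon$-root of the new problem exactly when $(\alpha,\theta)/k$ is an $\epsilon'$-root of the old one.

Choose $K=\lfloor c_3\rho B/(C_1\epsilon)\rfloor$. The new problem then belongs to $\mathcal M(p,B,\rho)$, and $K$ is large enough for Proposition A.3 when $\epsilon\le c\rho B$. One query to $\beta$ answers one query to the problem. So $Q\ge(cK)^{p-7}$, which proves part 3. ∎

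### B.6 Proof of Theorem 5.4

**Goal:** Replace the random layout by an efficiently computable one.

End-of-Line asks for an end of a path system on $\{0,1\}^n$ given by successor and predecessor circuits. It is the defining complete problem for PPAD (Papadimitriou, 1994).

There are binary codes of length $m'=O(n)$ with polynomial-time encoding and polynomial-time decoding from a fixed positive fraction of errors (Justesen, 1972). Multiply the codewords by $b_0/\sqrt{m'}$ to obtain points $E(a)$ of norm at most $b_0$.

A point within distance $2$ of $E(a)$ rounds to a word with at most $16m'/b_0^2$ errors. For a large absolute integer $b_0$, it therefore decodes to $a$. In particular, distinct points $E(a)$ are more than $4$ apart.

Put $x_a=(E(a),E(a))$. For an edge $e=(a,b)$, put
$$y_e(t)=x_a+\big(\sigma(t-4)(E(b)-E(a)),\ \sigma(t-2)(E(b)-E(a))\big).$$
The first block equals $E(a)$ for $t\le3$, and the second equals $E(b)$ for $t\ge2$. So this is a layout of constant scale $K=2b_0$.

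To evaluate $\beta$ near a point, decode the appropriate block and call the circuits to find the only term that can be active. The overlaps between the ranges allow these choices to be made with approximate arithmetic. All other ingredients, including $\vartheta$, can be built from elementary functions and the standard step $\sigma$, and are computable in polynomial time.

Apply Step 2 of B.5 with $\rho=1$, and rescale so that $B=1$. Since $K$ is an absolute constant, so is the resulting accuracy $\epsilon_0$. After undoing the rescaling, every $\epsilon_0$-root has $w$ in an end cell, and decoding gives an end. ∎

### B.7 Proof of Theorem 5.5

The map $\theta\mapsto\theta-\nabla f(\theta)-g(\theta)\nabla\varphi(\theta)$ is continuous and bounded. It has a fixed point by Brouwer's theorem, and $\alpha=g(\theta)$ makes that point an exact root.

For the lower bound, use (5) with $\theta=\xi$, $m=p-3$, $\delta=\delta_0$ and the family of Proposition A.3. Choose $K$ to be an absolute constant so large that $cK\ge64$ in that proposition. The regularity bounds follow from (6). By Propositions A.2 and A.3, the task requires at least $64^{p-5}\ge2^p$ queries. ∎

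### B.8 Proof of Theorem 5.6

**Goal:** Show that the iterates stay nearly stationary while $\alpha$ sweeps the interval, then match the threshold.

Write $G=R-R^*$ and $b=\epsilon^2/(4L)$, so that $\kappa\le b$ in part 1. Smoothness gives $\|\nabla_\theta R\|^2\le2LG$. Hence $G\le\kappa+b$ implies $\|\nabla_\theta R\|\le\epsilon$.

**Step 1: An invariant.** By the descent lemma and Assumption 5.2, a gradient step $\theta\mapsto\theta^+$ satisfies
$$G(\alpha,\theta^+)-\kappa\le(1-\mu/L)\big(G(\alpha,\theta)-\kappa\big).$$
The warm start therefore gives $G(\alpha_0,\theta_0)\le\kappa+b$.

Suppose $G(\alpha_t,\theta_t)\le\kappa+b$. Then $G(\alpha_t,\theta_{t+1})\le\kappa+(1-\mu/L)b$, and so $\|\theta_{t+1}\|\le D$. Let $\theta'$ minimize $R(\alpha_{t+1},\cdot)$, so that $\|\theta'\|\le D$ as well. Integrating $\nabla_\theta R(\alpha_{t+1},\cdot)-\nabla_\theta R(\alpha_t,\cdot)$ along the segment from $\theta'$ to $\theta_{t+1}$ gives
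$$G(\alpha_{t+1},\theta_{t+1})\le R(\alpha_t,\theta_{t+1})-R(\alpha_t,\theta')+2LD\gamma\le G(\alpha_t,\theta_{t+1})+\frac{\mu b}L\le\kappa+b.$$
Thus every iterate has $\|\nabla_\theta R\|\le\epsilon$.

**Step 2: Termination.** Each step moves $\theta$ by at most $\epsilon/L$ and $\alpha$ by at most $\gamma\le\epsilon/L$. So it changes $h$ by at most $2\epsilon$.

Bracketing gives $h(\alpha_0,\theta_0)\le\epsilon$. Until the algorithm stops, we therefore have $h<-\epsilon$, and $\alpha$ increases. It reaches $1$ within $\lceil2/\gamma\rceil$ steps, where bracketing gives $h\ge-\epsilon$. The algorithm must have stopped by then. This proves part 1.

**Step 3: The lower bound.** Take a member of $\mathcal M(p,B,1)$ with $B=\sqrt\kappa/2$, and put $y=\theta+\alpha e_2$. Then $R=\frac12\|y\|^2+\ell(\theta)-\frac12\alpha^2$ and $\|y\|\le\|\nabla_\theta R\|+B$. In particular, minimizers have $\|y\|\le B$. Therefore
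$$G\le\tfrac12\|y\|^2+B(\|y\|+B)\le\|y\|^2+\tfrac32B^2\le2\|\nabla_\theta R\|^2+4B^2.$$
This is the PL inequality with $\mu=\frac14$ and slack $\kappa$. The middle bound also gives $G(-1,0)\le2$.

Wherever $\|\nabla_\theta R\|\le\epsilon$ and $|\alpha|\le1$, we have $|\theta_1|\le B+\epsilon\le1$ and $\|\theta\|\le3$. Since $h=\alpha-\theta_1$, bracketing holds. So the whole class satisfies Assumption 5.2, and Theorem 5.3(3) proves part 2. ∎
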